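# Learning to Price Homogeneous Data without Knowing the Valuation Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller holds $N$ homogeneous data points and posts a price curve in each of $T$ rounds. Every buyer belongs to one of $m$ types, each with a non-decreasing valuation curve, and the seller sees her type only when she buys. Chen, Huh and Kandasamy obtained $\sqrt T$ regret in this market for a seller who is given all the valuation curves, and asked whether that assumption can be relaxed. We remove it entirely. Our algorithm has regret $\widetilde O(m^3\sqrt{T\log N})$ for both stochastic and adversarial arrivals, and assumes nothing about the curves beyond monotonicity. We also prove a lower bound of $\Omega(\sqrt{T\log N/\log T})$ for three types drawn from a known distribution. For every fixed $m\ge3$, this determines the minimax regret in both $T$ and $N$ up to powers of $\log T$. The algorithm does not try to learn the whole curves. It measures a buyer's utility through a chain of small discounts that are safe for all types at once, and it pays for postponed exploration with negative regret.

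## 1 Introduction

A data vendor can benchmark how a model improves with more training points. It is much harder to find out what that improvement is worth to a customer. The vendor may see which kind of job a paying customer runs, but her willingness to pay has to be inferred from her purchases.

**Model.** We work in the market of Chen, Huh and Kandasamy [1]. A buyer of type $i\in[m]$ values $n$ points at $v_i(n)\in[0,1]$. In each round the seller posts an anonymous price curve, and the arriving buyer picks the quantity she likes best. Her type is disclosed only if she buys. In [1], the curves $v_i$ are known and only the arrivals have to be learned. Relaxing this is the open direction named there. Our seller knows only $m$, $N$ and $T$.

Two natural approaches fall short. *(1)* One can treat each discretized price curve as a bandit arm. There are about $(N/\epsilon)^m$ arms, so the regret is polynomial in $N$, and its exponent in $T$ tends to one as $m$ grows. *(2)* One can first elicit the curves and then apply [1]. Accuracy $\epsilon$ takes about $1/\epsilon$ answers from each type, and a type of frequency $\epsilon$ answers once in $1/\epsilon$ rounds. Meanwhile the experimental prices are offered to everyone else. The resulting cost $\epsilon^{-2}+\epsilon T$ is at best of order $T^{2/3}$.

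### 1.1 Summary of our contributions

| Result | Curves known | Arrivals | Regret |
|---|---|---|---|
| Chen et al. [1] | yes | stochastic | $\widetilde O(m\sqrt T)$ |
| Chen et al. [1] | yes | adversarial | $\widetilde O(m^{3/2}\sqrt{T\log N})$ |
| EXP3 [2] on the grid of [1], fixed $m$ | no | both | $\widetilde O\big(N^{\frac m{m+2}}T^{\frac{m+1}{m+2}}\big)$ |
| **Theorem 4.1** | **no** | both | $\widetilde O(m^3\sqrt{T\log N})$ |
| **Theorem 5.1**, $m=3$ | **no** | stochastic | $\Omega(\sqrt{T\log N/\log T})$ |

*Table 1: Regret under monotonicity alone. Throughout, $\widetilde O$ hides only powers of $\log T$.*

**1. Certifying price curves with cheap probes (§3).** Given an unknown valuation and any distribution over step curves, we find a $\delta$-optimal purchase for most of those curves. We use about $1/\delta$ experiments, run in few parallel steps. Each perturbs a sampled curve, by about $\delta$ on average. These quantities do not depend on $N$.

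*Key insights.* Once a buyer's optimal utility $U(p)$ is known, one purchase gives $v(n)\le p(n)+U(p)$ for all $n$, with equality at the purchased quantity. Such bounds transfer to other price curves. Measuring $U(p)$ directly can take a large price change. We instead compare the purchased quantity with a nearby smaller one whose value was measured at a coarser scale. Only about $1/\Delta$ comparisons of size $\Delta$ are needed.

**2. Learning to price with unknown curves (§4).** We obtain the same dependence on $T$ and $N$ that [1] obtains against an adversary with known curves.

*Key insights.* The learner counts only revenue that it has certified. Exploration of a curve is suspended whenever that curve falls behind the learner on some time interval. The best curve in hindsight may therefore stay uncertified for a long time. But each such interval gives negative regret against it, and we show that this pays for the uncertified revenue.

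**3. A matching lower bound (§5).** With known curves, the stochastic regret does not depend on $N$. Without them, a factor $\sqrt{\log N}$ is unavoidable, up to powers of $\log T$.

*Key insights.* A buyer chooses among $N$ quantities, so one purchase could reveal $\log N$ bits. We build valuations on binary trees for which it reveals only $O(\log T)$ bits, whatever prices are posted.

### 1.2 Related work

**Dynamic pricing.** Kleinberg and Leighton [3] study a single item with unknown demand, and Cesa-Bianchi et al. [4] treat finitely many unknown values. Type disclosure upon purchase appears for a single item in Guo et al. [5]. Balcan and Beyhaghi [6] learn menus, with improved bounds when there are finitely many known types.

**Learning from unknown agents.** Demand queries can simulate value queries [7], and an unknown linear utility can be learned from purchases [8]. Our difficulty is that a query meant for one type is answered by whoever arrives. Apart from [1], the closest work is by Bollini et al. [9], who obtain $\sqrt T$ regret in Bayesian Stackelberg games with unknown follower payoffs by exploring only near-optimal commitments. Their types are stochastic and always revealed, and their bound is exponential in the dimension of the leader's decision. Our decisions have dimension $N$, and our bound is logarithmic in it.

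**Techniques we build on.** The reduction to $m$-step curves is from [1]. Discounting expensive options more heavily to protect incentives is standard [10, 11]. Recovering utility changes from payments is an envelope argument [12]. Inferring most answers from a random sample and repeating on the rest follows Clarkson [13] and Kane et al. [14]. Our main learner combines specialists [15], updated as in [16], with importance weighting by observation probabilities [17]. Negative regret has been used to offset other costs in [18, 19].

## 2 Problem setting, assumptions, and challenges

Assume $N,T\ge2$, and write $\log$ for $\log_2$. A *valuation* is a non-decreasing $v:\{0,\dots,N\}\to[0,1]$ with $v(0)=0$. The set $\mathcal P$ of price curves consists of all $p:\{0,\dots,N\}\to[0,1]$ with $p(0)=0$.

**Buyer purchase model.** As in [1], the *demand* of $v$ under $p$ is the largest maximizer of $v(n)-p(n)$. Demand $0$ means no purchase. We write $r(i,p)$ for the payment of type $i$ under $p$. A quantity is *$\delta$-optimal* if its utility is within $\delta$ of the maximum.

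**Online setup.** The valuations $v_1,\dots,v_m$ are fixed and unknown. In round $t$ the seller posts $p_t\in\mathcal P$ and a buyer of type $i_t$ arrives. If her demand is positive, the seller observes it together with the index $i_t$. Otherwise he observes only that there was no sale.

**Adversarial setting.** The sequence $i_1,\dots,i_T$ is arbitrary and fixed in advance, and
$$R_T=\sup_{p\in\mathcal P}\sum_{t=1}^T r(i_t,p)-\sum_{t=1}^T r(i_t,p_t).$$

**Stochastic setting.** The types are i.i.d. from a distribution $q$. The benchmark is $T\cdot\mathrm{OPT}$, where $\mathrm{OPT}=\sup_p\mathrm{rev}(p)$ and $\mathrm{rev}(p)=\sum_iq_ir(i,p)$. Conditioning on the sequence shows that an adversarial upper bound also holds here.

**Challenges.** Both algorithms of [1] compute what each type would have paid under curves that were never posted. We cannot do this. Moreover, an arbitrarily small price change can move a frequent type to a much cheaper quantity. Finally, a round without a sale does not tell us whether the type under study refused or was absent.

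## 3 Certifying price curves with cheap probes

Fix $\delta=2^{-S}$ with $S$ a non-negative integer. An *$m$-step curve* is a non-decreasing $p\in\mathcal P$ with $p(n)>p(n-1)$ for at most $m$ values of $n$. Let $\overline{\mathcal P}$ be the set of $m$-step curves whose values are multiples of $\delta$, so that $|\overline{\mathcal P}|\le(1+N/\delta)^m$.

For an $m$-step curve $p$ and $z\ge0$, define the *discounted curve*
$$p^z(n)=\sum_{x=1}^n\big(p(x)-p(x-1)-z\big)^+ .$$
It is again an $m$-step curve. Directly from the definition,
$$(p^z)^{z'}=p^{z+z'},\qquad p-mz\le p^z\le p,\qquad p^z(b)-p^z(a)\le\big(p(b)-p(a)-z\big)^+\quad(a\le b).\tag{1}$$

Our first lemma strengthens the discretization of [1] so that it tolerates approximate knowledge of the demands. The proofs for this section are in Appendix A.

**Lemma 3.1.** *For any valuations $v_1,\dots,v_m$ and any $p\in\mathcal P$, there is $p^\star\in\overline{\mathcal P}$ with the following property. If $0\le z\le m\delta$ and $b$ is $\delta$-optimal for $v_i$ under $(p^\star)^z$, then $p^\star(b)\ge r(i,p)-4m^2\delta$.*

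**Safe experiments.** Call $b$ *stable* for $v$ under $p$ if $v(b)-v(a)\ge p(b)-p(a)$ for all $a<b$. The demand is then at least $b$. If $p$ is non-decreasing, the payment is therefore at least $p(b)$.

A *probe of $p$ of depth $z\in[0,1]$* is either the curve $p^z$ or a *comparison curve* $f-f(0)$, where
$$f(n)=\begin{cases}\min\{p^z(n),\,p^z(c)-y\},&n\le l,\\ p^z(n),&n>l,\end{cases}\tag{2}$$
for some $0\le l<c\le N$ and $0\le y\le z$.

**Lemma 3.2.** *Let $p$ be an $m$-step curve and $v$ any valuation.*

*(a) If $v(b)-v(a)\ge p(b)-p(a)-z$ for all $a<b$, then $b$ is stable under $p^z$. In particular, discounting preserves stability, and the demand under $p^z$ is non-decreasing in $z$.*

*(b) Every probe of $p$ of depth $z$ lies in $\mathcal P$. If $b$ is stable under $p$, the payment under the probe is at least $p(b)-(m+1)z$.*

*(c) If $c$ is the demand under $p^z$, then the demand under the comparison curve (2) is $c$ if and only if $v(c)-v(l)\ge y$.*

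**Surveys.** Consider the following offline problem for one unknown valuation $v$. We are given a finite list of $m$-step curves, possibly with repetitions, and a distribution $\mu$ on its entries. In each *step* we submit several probes of entries and receive their demands.

Entries may be *withdrawn*, after which their probes, including pending ones, go unanswered. The withdrawal times are fixed in advance and announced as they occur. Let $A$ be the set of entries that are never withdrawn. We want to *certify* most of $A$, meaning that we output a $\delta$-optimal quantity for the entry.

Let $\xi$ be the largest power of two not exceeding $\delta/(8(S+1)(m^2+1))$, and set
$$\kappa=12S+56,\qquad K=\kappa/\delta,\qquad \ell=1+\log(1/\xi),\qquad L=(S+1)(m+2)\ell.$$
Put $\Delta_s=2^{-s}$ for $0\le s\le S$, and $\Delta_{S+1}=0$. Also define
$$U(p)=\max_n\,(v(n)-p(n)),\qquad E(p)=\{n<N:p(n+1)>p(n)\}\cup\{N\}.$$
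Since $v$ is non-decreasing, the demand under every $p^z$ lies in $E(p)$, a set of size at most $m+1$. An *anchor* is a quantity $l$ with an estimate $\hat v(l)$ of its value.

> **Algorithm 1: Survey.**
>
> Quantity $0$, with $\hat v(0)=0$, is an anchor of every stage.
>
> For $s=0,\dots,S$, stage $s$ lasts $(m+2)\ell$ steps. Draw $\kappa2^s$ entries independently from $\mu$. On each draw $p$, in parallel, run the following *task*. A task whose entry has been withdrawn stops without output.
>
> 1. Find the demand $c_z$ under $p^z$ for every multiple $z$ of $\xi$ in $[\Delta_{s+1},\Delta_s]$. To do so, for each $n\in E(p)$, binary search for the least such $z$, if any, with $c_z\ge n$.
> 2. Let $c=c_{\Delta_s}$, and let $l$ be the largest stage-$s$ anchor with $l\le c$. Binary search with comparison curves of depth $\Delta_s$ for the largest multiple $y\le\Delta_s$ of $\xi$ with $v(c)-v(l)\ge y$. If $l=c$, take $y=0$. If $s\ge1$ and $y=\Delta_s$, stop without output.
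> 3. Summing over the multiples $z$ of $\xi$ in $[\Delta_{s+1},\Delta_s)$, output
> $$\hat U=\hat v(l)+y-p^{\Delta_s}(c)-\sum_z\big(p^z(c_z)-p^{z+\xi}(c_z)\big).$$
> Make $c'=c_{\Delta_{s+1}}$ an anchor of stage $s+1$, with $\hat v(c')=\hat U+p^{\Delta_{s+1}}(c')$. If an anchor receives several estimates, keep any one.
>
> Let $(p_k,c'_k,\hat U_k)$ range over the stage-$S$ tasks that produced output. With $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$, set
> $$\overline v(n)=\min_k\big(p_k(n)+\hat U_k\big)+\tfrac\delta8,\qquad \underline v(n)=\max_{k:\,c'_k\le n}\big(p_k(c'_k)+\hat U_k\big)-\tfrac\delta8 .$$
> Certify each $p\in A$ with $\max(\overline v-p)\le\max(\underline v-p)+\delta$, by returning a maximizer of $\underline v-p$.

**Theorem 3.1.** *Algorithm 1 takes $L$ steps and runs at most $2K$ tasks. Each step has at most $K$ probes, whose depths sum to at most $\delta K$. Every returned quantity is $\delta$-optimal. The expected $\mu$-measure of the uncertified entries of $A$ is at most $1/4$.*

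*Proof outline.* Divide the values into bins of width $\Delta_{s+1}$. In each bin, at most one draw can have a demand strictly smaller than all the others. By symmetry, a fresh draw usually has an anchor to its left in the same bin, which is what the next stage needs. The same argument, applied from both sides, shows that $\overline v$ and $\underline v$ are usually accurate enough to certify a fresh draw.

## 4 Online learning with unknown valuation curves

We run one main learner together with a sequence of surveys for each type. Set
$$\eta=\frac1{4mK},\qquad \tau=\lceil\log(mKT^2)\rceil,\qquad M=4m+\big\lceil9\ln(|\overline{\mathcal P}|T^3)\big\rceil,\qquad H_j=\frac{16\,mL\tau\,2^j}{\eta}.$$

*Certified revenue.* For each $p\in\overline{\mathcal P}$ we keep a set $I(p)$ of certified types, initially empty, and a quantity $b_i(p)$ for each $i\in I(p)$. The current *version* of $p$ is $\tilde p=p^{\delta|I(p)|}$. Its *certified revenue* is $g(i,p)=p(b_i(p))$ if $i\in I(p)$, and $0$ otherwise. We write $I_t$ and $g_t$ for the values at the start of round $t$.

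*The main learner.* Let $\mathcal J$ be the family of sets $J\subseteq[T]$ whose complement is a union of at most $M$ intervals. Then $[T]\in\mathcal J$ and $|\mathcal J|\le T^{2M}$. Start with weights $w_1(p,J)=1$ on $\overline{\mathcal P}\times\mathcal J$, and let $\pi_t(p)\propto\sum_{J\ni t}w_t(p,J)$.

Algorithm 2 below draws $P_t\sim\pi_t$ and designates some rounds as *free* or *main*. Let $Z_t=1$ if round $t$ is free, or if it is main and $g_t(i_t,P_t)>0$. Let $Z_t=0$ otherwise. Define
$$\hat g_t(p)=\frac{Z_t\,g_t(i_t,p)}{\eta+\frac12\pi_t\{p':g_t(i_t,p')>0\}},\qquad X_t=\frac1\eta\ln\sum_p\pi_t(p)e^{\eta\hat g_t(p)},\tag{3}$$
$$w_{t+1}(p,J)=w_t(p,J)\exp\big(\eta\,\mathbf 1\{t\in J\}\,(\hat g_t(p)-X_t)\big).\tag{4}$$
When the certificates are correct, $Z_t=1$ guarantees a purchase (Lemma B.2). The seller can therefore compute (3), taking $Z_t=0$ if there is no sale.

*Scheduling the surveys.* In a free round all prices are zero, so the buyer purchases and discloses her type. A free round with $i_t=i$ is a *tick* of type $i$. Ticks serve as that type's clock.

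Each type passes through phases $j=0,1,\dots$. A phase consists of $M$ surveys, and each survey step in phase $j$ lasts $2^j\tau$ ticks. The probes of a step occupy distinct *slots* among $(i,1),\dots,(i,K)$. When the step ends, a slot's answer is the quantity that type $i$ was seen buying in that slot during the step, or $0$ if no such purchase was seen.

> **Algorithm 2: Online data pricing with unknown valuation curves.**
>
> **In round $t$,** draw $P_t\sim\pi_t$. Independently choose one of the following.
> - With probability $\eta$, the round is *free*: post the zero curve.
> - With probability $1/2$, the round is *main*: post the version $\tilde P_t$.
> - For each slot $(i,k)$, with probability $2^{-j}\eta$, where $j$ is the phase of type $i$: post the probe in that slot, or $\tilde P_t$ if the slot is empty.
> - With the remaining probability, post $\tilde P_t$.
>
> Then apply (3) and (4), apply rule (W1) below, and process the tick if there is one.
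>
> **For each type $i$,** at the start of each phase, set $\omega_i(p)=\mathbf 1\{i\notin I(p)\}$. Run each survey of phase $j$ as follows.
> 1. The entries are the $p\in\overline{\mathcal P}$ with $i\notin I(p)$, each represented by its current version, and $\mu\propto\omega_i$. If there are none, only the clock runs.
> 2. Withdraw $p$, and empty its slots, as soon as one of the following holds.
>    - **(W1)** $\sum_{u\in B}(X_u-\hat g_u(p))>H_j$ for some interval $B$ of rounds of this survey.
>    - **(W2)** Another type joins $I(p)$.
> 3. When the survey ends, halve $\omega_i(p)$ for every withdrawn $p$. For every certified $p$, store the returned quantity as $b_i(p)$, add $i$ to $I(p)$, and set $\omega_i(p)=0$.

The slot probabilities sum to at most $mK\eta=1/4$, so the choice is well defined.

**Theorem 4.1.** *With $\delta$ chosen as in Appendix B, for all valuations $v_1,\dots,v_m$ and every type sequence fixed in advance, Algorithm 2 satisfies*
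$$\mathbb E[R_T]\in O\Big(m^3\sqrt{T\log(NT)}\,\log^{5/2}T\Big).$$
*The same bound holds in the stochastic setting.*

*Proof challenges.* Rule (W1) limits the cost of exploration, but it may repeatedly suspend the comparator $p^\star$. Each survey shrinks the total weight $\sum_p\omega_i(p)$ by a constant factor in expectation. So if $p^\star$ is still uncertified after phase $j$, then with high probability it was withdrawn by (W1) at least $M/4$ times. The set $J$ that omits those intervals shows that the learner gained $MH_j/4$ on $p^\star$. We chose $H_j$ so that this gain covers all uncertified revenue through phase $j+1$. The full proof is in Appendix B.

## 5 A lower bound in the stochastic setting

**Theorem 5.1.** *There are constants $c_0,T_0>0$ such that the following holds whenever $T\ge T_0$ and $T^2\le N\le2^T$. There is a distribution $q$ on three types such that every algorithm has, for some valuations,*
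$$\mathbb E[R_T]\ge c_0\sqrt{T\log N/\log T}.$$
*This holds even if the seller knows $q$ and observes the type in every round.*

A seller who knew the curves would have zero expected regret here, so the bound isolates the cost of not knowing them. For $N<T^2$, Theorem 4.1 gives $\widetilde O(\sqrt T)$ for fixed $m$. This matches the usual two-point bound, obtained from flat valuations $1/2$ and $1$ with probabilities $1/2\pm\Theta(T^{-1/2})$.

*Proof outline.* A frequent type forces the price of the full dataset to stay near $1$. Two rare types can be profitably separated at exactly one quantity, which is one of about $\sqrt{T/\log N}$ hidden jump points, ignoring powers of $\log T$. The seller must locate a constant fraction of these points, and each takes about $\log N$ bits to describe. The rare types do not supply that many bits in $T$ rounds. See Appendix C.

## 6 Conclusion and Discussion

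A data seller does not need the valuation curves to achieve $\sqrt T$ regret, even against adversarial arrivals and with types disclosed only upon purchase. For fixed $m\ge3$ and $N\le2^T$, the minimax regret is $\sqrt{T\log N}$ up to powers of $\log T$. We have not determined the optimal power of $m$. Our analysis also uses an oblivious adversary and the disclosure of types after a sale, and we do not know whether either is necessary.

**Computational complexity.** The sums over $\mathcal J$ can be maintained by dynamic programming on the number of omitted intervals. A round then takes time $|\overline{\mathcal P}|\cdot\mathrm{poly}(m,N,T)$. As in [1], this is polynomial for fixed $m$ and exponential in $m$.

## A Omitted Details from Section 3

### A.1 Proof of Lemma 3.1

We first pass to an $m$-step curve, as in [1]. Let $x_i$ be the demand of type $i$ under $p$. If $x_j\ge x_i$, then $p(x_j)\ge p(x_i)$, since otherwise type $i$ would strictly prefer $x_j$.

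Set $p'(0)=0$. For $n\ge1$, set $p'(n)=p(x_j)$, where $x_j$ is the smallest demand that is at least $n$, or the largest demand if there is none. Then $p'$ is an $m$-step curve with $p'(x_i)=r(i,p)$. For $1\le n<x_i$ and the corresponding $x_j\ge n$,
$$v_i(n)-p'(n)\le v_i(x_j)-p(x_j)\le v_i(x_i)-p'(x_i).$$
The right side is also non-negative, so $x_i$ is stable for $v_i$ under $p'$.

Obtain $p^\star$ by replacing each jump $d$ of $p'$ with the largest multiple of $\delta$ not exceeding $(d-2\delta)^+$. Let $f=(p^\star)^z$ with $z\le m\delta$. Then
$$f\ge p'-3m\delta-m^2\delta\ge p'-4m^2\delta.$$

Let $b$ be $\delta$-optimal for $v_i$ under $f$, and suppose that $f(b)<f(x_i)$. Then $b<x_i$. The jumps of $f$ are at most those of $(p')^{2\delta}$, so (1) and stability give
$$f(x_i)-f(b)\le p'(x_i)-p'(b)-2\delta\le v_i(x_i)-v_i(b)-2\delta.$$
This contradicts $\delta$-optimality. Hence $p^\star(b)\ge f(b)\ge f(x_i)\ge r(i,p)-4m^2\delta$. ∎

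### A.2 Proof of Lemma 3.2

(a) By monotonicity and the hypothesis, $v(b)-v(a)\ge(p(b)-p(a)-z)^+$. Now apply (1). The demand under $p^z$ is stable under $p^z$, hence under $p^{z'}$ for $z'\ge z$, so demands cannot decrease.

(b) Write the probe as $f-f(0)$, taking $f=p^z$ for a probe of the first kind. In both cases $f$ is non-decreasing and $p^z-z\le f\le p^z$. By (1), $p^z(N)\le1-z$. Thus $f(N)-f(0)\le1$, and the probe lies in $\mathcal P$.

Let $n$ be the demand under the probe, and suppose that $p^z(n)<p^z(b)$. Then $n<b$, and (1) gives
$$f(b)-f(n)\le p^z(b)-p^z(n)+z\le p(b)-p(n)\le v(b)-v(n).$$
So the larger quantity $b$ is at least as good as $n$, a contradiction. Since $f(0)\le0$, the payment is at least $f(n)\ge p^z(b)-z\ge p(b)-(m+1)z$.

(c) Among $n>l$, the largest maximizer of $v-f$ is still $c$. Among $n\le l$, the maximum of $v-f$ is the larger of $\max_{n\le l}(v(n)-p^z(n))$ and $v(l)-p^z(c)+y$. The first is at most $v(c)-p^z(c)$. Hence the demand is $c$ exactly when $v(l)+y\le v(c)$. ∎

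### A.3 Proof of Theorem 3.1

We use the following symmetry bound. A *mark* is a pair consisting of a bin and a position.

**Lemma A.1.** *Give each entry a fixed finite set of marks, using at most $B$ bins in total. Draw $k+1$ entries independently from $\mu$. With probability at least $1-B/(k+1)$, every mark of the last draw has a mark of another draw in the same bin and weakly to its left. The same holds with "right" in place of "left".*

*Proof.* In each bin, at most one draw has a mark strictly to the left of all marks of the other draws in that bin. So at most $B$ draws violate the condition, and the draws are exchangeable. ∎

**Step 1: Resources.** The binary searches are valid by Lemma 3.2(a) and (c). Each has at most $1/\xi+2\le2^\ell$ outcomes, and a task makes at most $m+2$ searches. Stage $s$ has $\kappa2^s\le K$ tasks, with probes of depth at most $2^{-s}$. The depths in a step therefore sum to at most $\kappa=\delta K$, and there are at most $2K$ tasks in all.

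**Step 2: Correctness.** We claim that every stage-$s$ output satisfies
$$|\hat U-U(p^{\Delta_{s+1}})|\le(s+1)(m^2+1)\xi.\tag{5}$$
The anchor that it creates has the same error. So, by induction, we may assume that stage-$s$ anchors have error at most $s(m^2+1)\xi$.

A task with output has $y\le v(c)-v(l)\le y+\xi$. This includes the case $s=0$, $y=1$, since $v\le1$. Hence $\hat v(l)+y-p^{\Delta_s}(c)$ estimates $U(p^{\Delta_s})$ with additional error at most $\xi$.

If $c_z=c_{z+\xi}$, then $U(p^{z+\xi})-U(p^z)=p^z(c_z)-p^{z+\xi}(c_z)$. Otherwise both sides lie in $[0,m\xi]$, by (1). The demand changes at most $m$ times, so the sum in the definition of $\hat U$ adds error at most $m^2\xi$. This proves (5).

At $s=S$ we get $|\hat U_k-U(p_k)|\le\delta/8$. We have $v(n)\le p_k(n)+U(p_k)$ for all $n$, with equality at $c'_k$. Since $v$ is non-decreasing, $\underline v\le v\le\overline v$. A returned quantity $b$ therefore satisfies
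$$v(b)-p(b)\ge\max(\underline v-p)\ge\max(\overline v-p)-\delta\ge U(p)-\delta.$$

**Step 3: Coverage.** Let $d_s(p)$ be the demand under $p^{\Delta_s}$. Put $G_0=A$. For $1\le s\le S$, let $G_s$ consist of those $p\in A$ for which some stage-$s$ anchor $l\le d_s(p)$ has $v(d_s(p))-v(l)<\Delta_s$. Let $G_{S+1}$ be the set of certified entries.

For $s\le S$, the set $G_s$ is determined by the draws before stage $s$, and we condition on those draws. Every stage-$s$ task on an entry of $G_s$ produces output. Below, only entries of $G_s$ receive marks. We apply Lemma A.1 to the $\kappa2^s$ draws of the stage and one fresh draw.

For $s<S$, give $p$ a mark at position $d=d_{s+1}(p)$ in bin $\lfloor v(d)/\Delta_{s+1}\rfloor$. There are at most $2^{s+1}+1$ bins. If the fresh draw lies in $G_s$ and has another mark in its bin weakly to its left, then it lies in $G_{s+1}$. Hence
$$\mathbb E\,\mu(G_s\setminus G_{s+1})\le3/\kappa.$$

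For $s=S$, we use two systems of marks.

- Give $p$ a mark at $d=d_{S+1}(p)$ in bin $\lfloor4v(d)/\delta\rfloor$. If some task has $c'_k\le d$ in the same bin, then $\underline v(d)\ge v(c'_k)-\delta/4\ge v(d)-\delta/2$. Thus $\max(\underline v-p)\ge U(p)-\delta/2$.
- Give $p$ a mark at each $n\in E(p)$, in bin $\lfloor4(p(n)+U(p))/\delta\rfloor$. If some task has a mark at $n'\ge n$ in the same bin, then
$$\overline v(n)\le p_k(n')+U(p_k)+\delta/4\le p(n)+U(p)+\delta/2.$$
If this holds for all $n\in E(p)$, then $\max(\overline v-p)\le U(p)+\delta/2$, because $\overline v$ is non-decreasing.

When both conclusions hold, $p$ is certified. The two systems use at most $4/\delta+1$ and $8/\delta+1$ bins, so $\mathbb E\,\mu(G_S\setminus G_{S+1})\le14/\kappa$. Summing over the stages,
$$\mathbb E\,\mu(A\setminus G_{S+1})\le(3S+14)/\kappa=1/4.\qquad∎$$

## B Proof of Theorem 4.1

Let $\delta_0=m\sqrt{\log(NT)/T}\,\log^{5/2}T$. If $\delta_0>1/2$, take $\delta=1$, and the theorem follows from $R_T\le T$. Otherwise let $\delta$ be the power of two in $[\delta_0,2\delta_0)$. Then $m\le\sqrt T$ and $1/\delta\le\sqrt T$, so
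$$K=O(\delta^{-1}\log T),\qquad L=O(m\log^2T),\qquad \tau=O(\log T),\qquad M=O(m\log(NT)).\tag{6}$$
Reaching phase $j\ge1$ takes at least $2^j$ ticks, so each type enters at most $1+\log T$ phases.

We generate the randomness from independent seeds. There is one for each round, and one for each survey, indexed by its type, phase and position in the phase. The *ideal run* uses the same seeds, but every probe still pending at the end of a step is answered with the true demand. By Lemma B.1, the expected revenues of the real and ideal runs differ by at most $1$. Everything below, apart from that lemma, concerns the ideal run.

Write $\mathbb E_t$ for expectation given the state at the start of round $t$, and $Y_t$ for the revenue in that round. Fix $p\in\mathcal P$, and let $p^\star$ be given by Lemma 3.1. Define
$$\Gamma=\frac1\eta\,\#\{t:\ t\text{ is free and }i_t\notin I_t(p^\star)\},\qquad \Sigma=\max_{J\in\mathcal J}\sum_{t\notin J}\big(X_t-\hat g_t(p^\star)\big)\ge0.$$
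A round is free with conditional probability $\eta$. So $\mathbb E\Gamma$ is the expected number of rounds with $i_t\notin I_t(p^\star)$. In all other rounds, Theorem 3.1 and Lemma 3.1 give $g_t(i_t,p^\star)\ge r(i_t,p)-4m^2\delta$. Since $\hat g_t$ is unbiased (Lemma B.2),
$$\sum_tr(i_t,p)-\mathbb E\sum_tY_t\le4m^2\delta T+\mathbb E\Gamma+\mathbb E\sum_t\big(\hat g_t(p^\star)-X_t\big)+\mathbb E\sum_t(X_t-Y_t).$$
By Lemmas B.2(c), B.3 and B.4, the right side is at most
$$6m^2\delta T+3\eta T+\frac{\ln(|\overline{\mathcal P}|T^{2M})+mML\tau+1}{\eta}+34m^2KML\tau(1+\log T).$$
Using (6), $\eta\le\delta$ and $1/\eta=4mK$, this is
$$O\big(m^2\delta T+\delta^{-1}m^4\log(NT)\log^5T\big).$$
Our choice of $\delta$ gives the stated bound, uniformly in $p$. ∎

**Lemma B.1.** *The real and ideal runs coincide with probability at least $1-1/T$.*

*Proof.* The answer in slot $(i,k)$ is correct if that slot is chosen in some round of the step with $i_t=i$. In phase $j$, each round with $i_t=i$ is a tick with probability $\eta$, and selects this slot with probability $2^{-j}\eta$. The probability that $2^j\tau$ ticks precede the first selection is at most $(1+2^{-j})^{-2^j\tau}\le2^{-\tau}$. A union bound over $m$ types, $T$ steps and $K$ slots gives $mTK2^{-\tau}\le1/T$. ∎

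**Lemma B.2.** *Let $\bar g_t=\sum_p\pi_t(p)g_t(i_t,p)$.*

*(a) For $i\in I(p)$, the quantity $b_i(p)$ is stable for $v_i$ under the current version $\tilde p$. If $g(i,p)>0$, type $i$ purchases under $\tilde p$. Under a probe of $\tilde p$ of depth $z$, including $\tilde p$ itself at $z=0$, every type $i$ pays at least $g(i,p)-m^2\delta-(m+1)z$.*

*(b) We have $\mathbb E_t\hat g_t(p)=g_t(i_t,p)$, $\ \bar g_t\le\mathbb E_tX_t\le\bar g_t+2\eta$, and $X_t\le4$.*

*(c) On every run, $\sum_t(\hat g_t(p^\star)-X_t)\le\eta^{-1}\ln(|\overline{\mathcal P}|T^{2M})-\Sigma$.*

*Proof.* (a) By (W2), a certified entry kept the same version throughout the survey. The stored quantity is thus $\delta$-optimal under that version. Adding $i$ to $I(p)$ discounts the version by $\delta$. By Lemma 3.2(a), the quantity becomes stable and remains so. If $g(i,p)>0$, then $b_i(p)>0$, so type $i$ purchases. The payment bound is trivial for $i\notin I(p)$. For $i\in I(p)$, it follows from Lemma 3.2(b) and $\tilde p\ge p-m^2\delta$.

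(b) The denominator in (3) equals $\mathbb E_tZ_t$, which gives unbiasedness. Its form also gives
$$0\le\eta\hat g_t\le1,\qquad\langle\pi_t,\hat g_t\rangle\le2,\qquad\mathbb E_t\langle\pi_t,\hat g_t^2\rangle\le2.$$
By Jensen's inequality and $e^x\le1+x+x^2$ on $[0,1]$,
$$\langle\pi_t,\hat g_t\rangle\le X_t\le\langle\pi_t,\hat g_t\rangle+\eta\langle\pi_t,\hat g_t^2\rangle\le2\langle\pi_t,\hat g_t\rangle.$$
Both claims about $X_t$ follow.

(c) By the definition of $X_t$, the update (4) preserves the total weight. Hence $w_{T+1}(p^\star,J)\le|\overline{\mathcal P}|T^{2M}$ for every $J$, that is,
$$\sum_{t\in J}\big(\hat g_t(p^\star)-X_t\big)\le\eta^{-1}\ln(|\overline{\mathcal P}|T^{2M}).$$
Take the $J$ that attains $\Sigma$ and add the rounds outside it. ∎

**Lemma B.3 (cost of exploration).**
$$\mathbb E\sum_t(X_t-Y_t)\le(2m^2\delta+3\eta)T+34m^2KML\tau(1+\log T).$$

*Proof.* Call a task *active* in a round if its probe occupies a slot. For a task $\alpha$ of phase $j$, let $p_\alpha\in\overline{\mathcal P}$ be its entry and $\lambda_\alpha=2^{-j}\eta$ its slot probability. The active tasks are determined at the start of the round. By (W2), each probes the current version of its entry.

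By Theorem 3.1, the depths $z_\alpha$ of the active probes satisfy $\sum_\alpha\lambda_\alpha z_\alpha\le m\eta\delta K=\delta/4$. Lemma B.2(a) now gives
$$\mathbb E_tY_t\ge\bar g_t-\sum_{\alpha\text{ active}}\lambda_\alpha\big(\bar g_t-g_t(i_t,p_\alpha)\big)-\eta-m^2\delta-\frac{(m+1)\delta}4 .$$
By Lemma B.2(b),
$$\mathbb E_t[X_t-Y_t]\le2m^2\delta+3\eta+\mathbb E_t\sum_{\alpha\text{ active}}\lambda_\alpha\big(X_t-\hat g_t(p_\alpha)\big).$$

We take expectations, sum over $t$, and bound the last term task by task on every run. A task is active on an interval of rounds within one survey. Rule (W1) had not withdrawn its entry before the last of these rounds. So the sum of $X_t-\hat g_t(p_\alpha)$ over the interval is at most $H_j+4$, and the task contributes at most
$$2^{-j}\eta\,(H_j+4)\le17mL\tau.$$
There are at most $m(1+\log T)M\cdot2K$ tasks. ∎

**Lemma B.4 (negative regret covers uncertified revenue).**
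$$\mathbb E[\Gamma-\Sigma]\le(mML\tau+1)/\eta.$$

*Proof.* **Step 1: Withdrawals are independent of a survey's draws.** Fix a survey and condition on all seeds except its own. Until it ends, its seed affects only its own tasks and the curves posted when its slots are chosen. Those rounds are not ticks and have $Z_t=0$. The slot probabilities depend only on the phases, and all other surveys receive true answers.

By induction over the rounds, the clocks, the other surveys, and the variables $I_t,\pi_t,\hat g_t,X_t$ are therefore fixed until this survey issues its certificates. Here we use that the type sequence is fixed in advance. In particular, the survey's list, its distribution $\mu$, all its withdrawal times, and whether it ends by round $T$ are fixed. If it does end, Theorem 3.1 applies under this conditioning.

**Step 2: The weights shrink.** Fix a type $i$ and a phase $j$. Let $W_k=\sum_p\omega_i(p)$ after the $k$-th survey of the phase, and let $C_k$ be the event that this survey ends by round $T$. Let $F$ be its set of entries that are neither withdrawn nor certified. If $W_{k-1}>0$, then
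$$W_k=W_{k-1}\big(\tfrac12\mu(A^c)+\mu(F)\big)\le W_{k-1}\big(\tfrac12+\tfrac12\mu(F)\big).$$
By Step 1 and Theorem 3.1, $\mathbb E[W_k\mathbf 1_{C_k}]\le\frac58\mathbb E[W_{k-1}\mathbf 1_{C_k}]$. The events $C_k$ decrease in $k$, so $\mathbb E[W_M\mathbf 1_{C_M}]\le|\overline{\mathcal P}|(5/8)^M$. As $5\sqrt2/8\le e^{-1/9}$, Markov's inequality gives
$$\mathbb P\big(C_M\text{ and }W_M\ge2^{-M/2}\big)\le|\overline{\mathcal P}|e^{-M/9}\le T^{-3}.$$
There are at most $m(1+\log T)\le T^2$ pairs $(i,j)$. So with probability at least $1-1/T$, every completed phase ends with total weight below $2^{-M/2}$. Call this event $\mathcal E$. Since $\Gamma\le T/\eta$, its complement contributes at most $1/\eta$ to $\mathbb E[\Gamma-\Sigma]$.

**Step 3: Comparison on $\mathcal E$.** If no type $i$ completes a phase with $i\notin I(p^\star)$, then only ticks of phase $0$ count in $\Gamma$. In that case $\Gamma\le mML\tau/\eta$.

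Otherwise let $j$ be the largest phase that some type $i$ completes with $i\notin I(p^\star)$. For every type, the ticks counted in $\Gamma$ belong to phases $0,\dots,j+1$. Hence
$$\Gamma\le4\cdot2^j\,mML\tau/\eta=MH_j/4.$$
At the end of phase $j$ of type $i$, we have $0<\omega_i(p^\star)<2^{-M/2}$. So $p^\star$ was withdrawn from more than $M/2$ of the $M$ surveys. At most $m\le M/4$ of these withdrawals were due to (W2).

The others give between $M/4$ and $M$ disjoint intervals, on each of which $\sum_t(X_t-\hat g_t(p^\star))>H_j$. The complement of their union is in $\mathcal J$. Therefore $\Sigma\ge MH_j/4\ge\Gamma$. ∎

## C Proof of Theorem 5.1

The symbols introduced here are local to this appendix. Set
$$D=\lfloor\tfrac14\log N\rfloor,\qquad K=\Big\lceil12\sqrt{T\log T/D}\Big\rceil,\qquad h=\frac1{16K},\qquad\epsilon=\frac hD.$$
For large $T$ we have $1\le D\le T$, $K\le T$, and $K2^{D+1}\le2TN^{1/4}<N$.

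**Construction.** Take $K$ complete binary trees of depth $D$. Identify their nodes with the quantities $1,2,\dots$, one tree after another, each in post-order. The subtree of a node $u$ is then an interval ending at $u$.

Independently choose a uniform leaf $\theta_k$ in each tree and a uniform index $k^*\in[K]$. Write $\theta=(\theta_1,\dots,\theta_K)$ and $\theta^*=\theta_{k^*}$. A node is *selected* if it is some $\theta_k$ or an ancestor of one. For $1\le n<N$, let
$$f(n)=\tfrac14+h\cdot\#\{\text{selected leaves}\le n\}+\epsilon\cdot\#\{\text{selected internal nodes}\le n\}\in[\tfrac14,\tfrac38].$$
The three types are as follows.

| Type | Probability | Value at $1\le n<N$ | Value at $N$ |
|---|---|---|---|
| 1 | $1-2h$ | $0$ | $1$ |
| 2 | $h$ | $f(n)$ | $3/8$ |
| 3 | $h$ | $f(n)+h\,\mathbf 1\{n\ne\theta^*\}$ | $1$ |

The third valuation is non-decreasing because $f$ jumps by $h$ at $\theta^*$. For $p\in\mathcal P$, let $d(p)$ be the largest maximizer of $f-p$ on $\{1,\dots,N-1\}$.

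**Lemma C.1.** *If $d(p)\ne\theta^*$, then $\mathrm{rev}(p)\le\mathrm{OPT}-h/4$.*

*Proof.* Charge $f(\theta^*)$ for $1\le n\le\theta^*$, and $1$ for larger $n$. Type 2 buys $\theta^*$, and the other types buy $N$. Thus $\mathrm{OPT}\ge1-h+h/4$. It remains to show that $\mathrm{rev}(p)\le1-h$ when $d(p)\ne\theta^*$.

- If $p(N)\le1-h$, the revenue is at most $(1-2h)(1-h)+\frac{11}8h\le1-h$.
- If type 2 does not purchase, the revenue is at most $1-h$.
- Otherwise $p(N)>1-h$ and type 2 buys $d(p)$. Type 3 then gets utility at least $h$ from $d(p)$, so she does not buy $N$ and pays at most $7/16$. The revenue is at most $1-2h+\frac{13}{16}h\le1-h$. ∎

**Lemma C.2.** *For fixed $p$, the quantity $d(p)$ takes at most $34KD^2$ values as $\theta$ varies.*

*Proof.* Replace $p(n)$ by $\min_{n\le n'<N}p(n')$ for $1\le n<N$. Since $f$ is non-decreasing, this changes neither the maximum of $f-p$ nor its largest maximizer. So we may assume that $p$ is non-decreasing on this range.

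Let $u$ be the largest selected node not exceeding $d(p)$, or $u=1$ if there is none. Then $f(u)=f(d(p))$, so $u$ is also a maximizer, and $d(p)$ is the largest $n<N$ with $p(n)=p(u)$. It suffices to count the possible $u$.

Suppose that $u$ is selected and has a parent $u'$. Then $f(u')\ge f(u)+\epsilon$, so $p(u')\ge p(u)+\epsilon$. Hence $p(u)<a\epsilon\le p(u')$ for some integer $1\le a\le1/\epsilon$. The first quantity with price at least $a\epsilon$ lies in $(u,u']$, and therefore in the subtree of $u'$. Given $a$, this leaves at most $D$ choices for $u'$, and then two for $u$.

Including $u=1$ and the $K$ roots, the count is at most $1+K+2D/\epsilon\le34KD^2$. ∎

**Proof of the theorem.** Fix a round $t$. We show that $\mathbb P(d(p_t)=\theta^*)\le3/8$.

The expected number of arrivals of types 2 and 3 is $T/(8K)$. So with probability at least $7/8$, there are at most $T/K$ of them. Condition on such a type sequence and on the seller's randomness. Both are independent of $(\theta,k^*)$. Call a round *critical* if it is round $t$, or an earlier round with type 2 or 3. There are at most $2T/K$ critical rounds.

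Consider a *reference run* in which type 3 has value $f(n)+h$ for all $1\le n<N$. This run does not depend on $k^*$. In it, types 2 and 3 always demand $0$, $d(p)$ or $N$, and the demand of type 1 under a given curve does not depend on $\theta$.

For each critical round, with posted curve $p$, record:

- the quantity $d(p)$;
- whether $d(p)$ is a selected leaf;
- if the round precedes $t$, which of $0$, $d(p)$ and $N$ was demanded.

The earlier records determine the curve posted in the next critical round. By Lemma C.2, each record then has at most $204KD^2\le T^4$ possibilities. The number of possible record sequences is thus at most
$$2^{8T\log T/K}\le2^{DK/16}.$$
A sequence that names at least $K/8$ distinct selected leaves has probability at most $2^{-DK/8}$ over $\theta$. So the probability of naming that many is at most $2^{-DK/16}\le1/8$. If fewer are named, then $\theta^*$ is among them with probability at most $1/8$, since $k^*$ is independent of the reference run.

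Suppose that $\theta^*$ is not named. Then type 3 never demands $\theta^*$ before round $t$ of the reference run. Lowering her value at a quantity that she does not choose leaves her demand unchanged. The true run therefore posts the same curves through round $t$, and $d(p_t)\ne\theta^*$. Adding the three exceptional probabilities gives $3/8$.

Since $i_t$ is independent of $p_t$ and the valuations, Lemma C.1 yields
$$\mathbb E[R_T]=\sum_{t=1}^T\mathbb E\big[\mathrm{OPT}-\mathrm{rev}(p_t)\big]\ge T\cdot\frac58\cdot\frac h4\ge\frac T{128K}=\Omega\Big(\sqrt{T\log N/\log T}\Big).$$
This is an average over $(\theta,k^*)$, so some fixed choice of valuations has at least this regret. ∎
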